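\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,url}
\newcommand{\ind}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\given}{\,|\,}
\newcommand{\proj}{\mathrm{proj}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{On the Intersection Property of Conditional Independence:\\ a Short Proof of Peters' Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the rule that derives $X \ind (A,B) \given C$ from $X \ind A \given B,C$ and $X \ind B \given A,C$. Peters characterized the continuous densities of $(A,B,C)$ for which the rule is valid for every $X$, and showed what remains of it otherwise. We give a short and self-contained proof of these results. The premises make $b \mapsto p(x \given b,c)$ constant on each of the open sets $\{b : p(a,b,c)>0\}$, and hence locally constant. No covering or compactness argument is needed, and continuity of the density in the single variable $b$ suffices.
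\end{abstract}

\section{Introduction}

\subsection{Motivation from Causal Inference}
Methods that learn a graph from observational data often have to merge two conditional independences into one. The intersection property permits this step. It holds for strictly positive densities \citep[e.g.][1.1.5]{Pearl2009}, and in that form it enters the identifiability proof for additive noise models of \citet{PMJS2014}. In order to allow densities with zeros, \citet{Peters2015} divided the support of $(A,B)$ given $C=c$ into classes. For continuous densities he showed that the property always holds within a class, and that it holds outright for every $X$ exactly when there is one class for each $c$.

\subsection{Main Contributions}
We reprove this theorem in full. Propositions~\ref{prop:weak} and~\ref{prop:fail} and Corollary~\ref{cor:main} in Section~\ref{sec:main} are the statements with the same numbers in the arXiv version of \citet{Peters2015}, under a weaker continuity assumption.

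The two closest earlier arguments work with neighbourhoods in the product space. \citet{Peters2015} covers a path by finitely many balls, builds an axis-parallel staircase through them using the Euclidean metric, and ends with a computation that splits an integral along the zeros of the density. \citet[Example~3.11]{BPR2008} obtain the corresponding sufficient condition, without $C$ and in terms of $\sigma$-fields. They chain countably many open rectangles and apply results on gluing two sets and on increasing unions.

We work on the $b$-axis instead. There, the sections of the support are already neighbourhoods on which the conditional density is constant, so that nothing has to be covered or glued. The topological step shrinks to Lemma~\ref{lem:sections}(ii), and one integration finishes the proof. \citet{Peters2015} reads identities between densities pointwise, whereas \citet{BPR2008} allow exceptional null sets. One more paragraph adapts our argument to the second reading (Proposition~\ref{prop:null}); the main theorem does not depend on it.

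\subsection{Conditional Independence and the Intersection Property}
Let $X,A,B,C$ take values in metric spaces $\mathcal X,\mathcal A,\mathcal B,\mathcal C$. A missing $C$ is treated as a constant. We use the following assumptions.
\begin{itemize}
\item[(A0)] The distribution has a density $p$ with respect to a product of $\sigma$-finite Borel measures. We fix a version, and obtain marginal densities by integration.
\item[(A1)] The function $p(a,b,c)$ is jointly continuous.
\item[(A1')] For all $a$ and $c$, the set $\{b : p(a,b,c)>0\}$ is open.
\end{itemize}
\citet{Peters2015} assumes (A0) and (A1). Of (A1) we need only its consequence (A1').

\begin{definition}[Conditional Independence] \label{def:ci}
Following \citet{Peters2015}, we write $X \ind A \given B$ if
\begin{equation} \label{eq:ci}
p(x,a \given b) = p(x \given b)\, p(a \given b) \qquad \text{whenever } p(b)>0 .
\end{equation}
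\end{definition}

A pointwise definition presupposes that the conditional densities make sense. We therefore count the following conventions, which are used in \citet{Peters2015} too, as part of (A0). Densities by which we divide are finite; $p(x,a,b,c)=0$ where $p(a,b,c)=0$; and $p(a,c)$, $p(b,c)$, $p(c)$ are positive where $p(a,b,c)$ is. Under (A1) the last convention is automatic if non-empty open sets have positive reference measure, as for Lebesgue and counting measure.\footnote{For arbitrary reference measures the theorem is false without it. Equip $\mathcal A=\{0,1,2\}$ and $\mathcal B=\{0,1\}$ with the point mass at $0$, let $p(a,b)$ be the indicator of $\{(0,0),(1,0),(1,1),(2,1)\}$, and let $X$ be the indicator of the point $(2,1)$. There is one class and both premises of~\eqref{eq:inters} hold, but the conclusion fails at $(2,1)$.}

\begin{definition}[Intersection Property]
The \emph{intersection property} is the implication
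\begin{equation} \label{eq:inters}
X \ind A \given B,C \ \text{ and } \ X \ind B \given A,C \quad \Longrightarrow \quad X \ind (A,B) \given C .
\end{equation}
\end{definition}

Measure-theoretic criteria for~\eqref{eq:inters} go back to \citet{Dawid1980}; see also \citet{SMR2005}. For discrete variables, the criterion is that the support be connected by rook moves \citep{Wilson1994,Fink2011}. The class of $(A,B)$ is then the common part of \citet{GK1973}, and Proposition~\ref{prop:weak} is known as the double Markov property. We refer to \citet{Gill2019} and \citet{Boege2025} for further discussion. We claim no priority for the device of passing from constancy on sections to local constancy. \citet{FHMV2008} use an argument of this kind to give a sufficient condition for measurable separability in a control function model. Our point is that it yields the whole characterization.

\section{Counter Example} \label{sec:ex}
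The following standard example shows both how~\eqref{eq:inters} fails and where regularity has to enter. Similar ones appear in \citet[Example~1]{Peters2015} and \citet[Example~3.16]{BPR2008}.

\begin{example} \label{ex:squares}
Let $p(a,b)$ equal $1/2$ on $(0,1)^2 \cup (1,2)^2$ and zero elsewhere, and let $X = \mathbf 1\{B \geq 1\} = \mathbf 1\{A \geq 1\}$. Each of $A$ and $B$ determines $X$, so both premises of~\eqref{eq:inters} hold. The conclusion fails, since $X$ is a non-constant function of $(A,B)$.

The same distribution has a density that equals $1/2$ on the path-connected set $[0,1)^2 \cup [1,2]^2$. Path-connectedness alone is thus not enough. This version violates (A1'): the section $[1,2]$ is not a neighbourhood of $b=1$, and that is where $p(x \given b)$ jumps.
\end{example}

\section{Necessary and sufficient condition for the intersection property} \label{sec:main}
We first recall the classes introduced by \citet{Peters2015}.

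\begin{definition} \label{def:classes}
Let $p(c)>0$.
\begin{itemize}
\item[(i)] The \emph{support} and its \emph{sections} are
$$
S^c := \{(a,b) : p(a,b,c)>0\}, \qquad S^c_a := \{b : p(a,b,c)>0\}.
$$
We write $\proj_A$ and $\proj_B$ for the coordinate projections of $\mathcal A \times \mathcal B$.
\item[(ii)] Two path-connected components of $S^c$ are \emph{coordinate-wise connected} if a point of one shares a coordinate with a point of the other. This generates an equivalence relation on the components. Merging equivalent components partitions $S^c$ into sets $U^c_i$, which we call \emph{classes}.
\item[(iii)] The variable $U^c$ equals $i$ if $(A,B) \in U^c_i$, and $0$ if $(A,B) \notin S^c$.
\end{itemize}
\end{definition}

\begin{proposition}[Weak Intersection Property] \label{prop:weak}
Assume (A0), (A1') and both premises of~\eqref{eq:inters}, and let $p(c)>0$. Then every class has positive probability given $C=c$, and
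$$
X \ind (A,B) \given C=c,\, U^c .
$$
Explicitly, $p(x \given a,b,c,U^c=i) = p(x \given c,U^c=i)$ for all $x$ and all $(a,b) \in U^c_i$.
\end{proposition}

\begin{proposition}[Failure of Intersection Property] \label{prop:fail}
Let $(A,B,C)$ satisfy (A0) and (A1'). If some $c^*$ with $p(c^*)>0$ has at least two classes, then~\eqref{eq:inters} fails for some variable $X$.
\end{proposition}

\begin{corollary}[Intersection Property] \label{cor:main}
Under (A0) and (A1'), and so in particular under (A0) and (A1), property~\eqref{eq:inters} holds for all $X$ if and only if every $c$ with $p(c)>0$ has exactly one class. This condition is met if each $S^c$ is path-connected, or if the density is strictly positive.
\end{corollary}

Conditional independence is often defined only up to null sets. The weak intersection property then takes the following form, for which we need neither a density for $X$ nor the conventions after Definition~\ref{def:ci}.

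\begin{proposition}[Null Sets] \label{prop:null}
Let $(A,B,C)$ have a continuous density with respect to a product of $\sigma$-finite Borel measures, and let non-empty open subsets of $\mathcal A$ and $\mathcal B$ have positive measure. Suppose that the premises of~\eqref{eq:inters} hold in the almost sure sense. Then for each measurable $E \subseteq \mathcal X$ and almost every $c$, the function $(a,b) \mapsto P(X \in E \given a,b,c)$ is almost everywhere constant on each class. In particular, $X \ind (A,B) \given C$ holds in the almost sure sense if almost every $c$ has one class.
\end{proposition}

The variable constructed for Proposition~\ref{prop:fail} also violates~\eqref{eq:inters} in the almost sure sense if $P(C=c^*)>0$. Otherwise that proposition relies on the pointwise definition, here as in \citet{Peters2015}.

\section{Application to Causal Discovery}
\citet{Peters2015} applies Corollary~\ref{cor:main} to additive noise models with path-connected noise supports, and that application is unchanged. We only point out that (A1') is easier to verify than (A1) in such models. Suppose that $B = f(A,C)+N$, where $N$ is real-valued, independent of $(A,C)$, and has Lebesgue density $p_N$. Then
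$$
p(a,b,c) = p(a,c)\, p_N\big(b-f(a,c)\big),
$$
so every non-empty section is a translate of $\{p_N>0\}$. If this set is open, (A1') holds for any measurable $f$ and any density $p(a,c)$. This includes uniform noise on an open interval, for which (A1) fails.

\section{Conclusion}
Peters' characterization rests on one observation: under the premises of the intersection property, $p(x \given b,c)$ is constant on each section of the support. If the sections are open, it is locally constant and therefore constant on each class. Conversely, the indicator of a class satisfies the premises, and it violates the conclusion as soon as there is a second class.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:weak}}
We fix $c$, drop it as a superscript on sets, and put $V_i := \proj_B(U_i)$.

\begin{lemma} \label{lem:sections}
Assume (A1').
\begin{itemize}
\item[(i)] Each $V_i$ is a union of sections, hence open, and $U_i = S \cap (\mathcal A \times V_i)$.
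\item[(ii)] A function $g$ on $\proj_B(S)$ that is constant on each section $S_a$ is constant on each $V_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Two points of $S$ with a common coordinate lie in the same class. For a common $a$ this gives the first claim, and for a common $b$ the second.

(ii) The sections are open and cover $\proj_B(S)$, so $g$ is locally constant. As $[0,1]$ is connected, $(a,b) \mapsto g(b)$ is then constant along every path in $S$. It also takes equal values at any two points of $S$ with a common coordinate, so it is constant on each class.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Fix $x$. For $(a,b) \in S$, write the two premises in the form~\eqref{eq:ci} and divide by $p(a \given b,c)$ and $p(b \given a,c)$, respectively. This gives
$$
p(x \given b,c) = p(x \given a,b,c) = p(x \given a,c).
$$
The right-hand side does not involve $b$, so $b \mapsto p(x \given b,c)$ is constant on each section. By Lemma~\ref{lem:sections}(ii) it has a single value $q_i$ on $V_i$. Thus $p(x,a,b,c) = q_i\, p(a,b,c)$ on $U_i$, and
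$$
p(x \given c, U^c=i) = \frac{\int_{U_i} p(x,a,b,c)\, da\, db}{\int_{U_i} p(a,b,c)\, da\, db} = q_i .
$$
This is the claim, because $p(x \given a,b,c,U^c=i) = p(x \given a,b,c) = q_i$ for $(a,b) \in U_i$.

The quotient is well defined. By Lemma~\ref{lem:sections}(i), $U_i$ is measurable and the denominator equals $\int_{V_i} p(b,c)\, db$. The integrand is positive, and $V_i$ contains a non-empty section $S_a$, which has positive measure since $p(a,c)>0$. So each class has positive conditional probability; in particular, there are at most countably many.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}
This is the construction of \citet{Peters2015} with the noise term left out.

\begin{proof}
Let $U_1 \neq U_2$ be classes for $c^*$, and set
$$
\varphi(b,c) := \mathbf 1\{c=c^*,\ b \in V_1\}, \qquad
\psi(a,c) := \mathbf 1\{c=c^*,\ a \in \proj_A(U_1)\}.
$$
Where $p(a,b,c)>0$, both are the indicator of $\{c=c^*,\ (a,b) \in U_1\}$. As $V_1$ is open, $X := \varphi(B,C)$ is a random variable. With counting measure on $\{0,1\}$, a joint density is
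$$
p(x,a,b,c) = \mathbf 1\{x=\varphi(b,c)\}\, p(a,b,c) = \mathbf 1\{x=\psi(a,c)\}\, p(a,b,c).
$$
Integrating out $a$ identifies the first indicator as $p(x \given b,c)$, and integrating out $b$ identifies the second as $p(x \given a,c)$. The display therefore gives both premises of~\eqref{eq:inters}. The conclusion fails, since $p(X=1 \given a,b,c^*)$ is $1$ on $U_1$ and $0$ on $U_2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
Necessity is Proposition~\ref{prop:fail}. If $S^c$ is a single class, Proposition~\ref{prop:weak} gives $p(x,a,b \given c) = p(x \given c)\, p(a,b \given c)$ on $S^c$, and both sides vanish elsewhere. A path-connected support is a single class by definition. So is $\mathcal A \times \mathcal B$, because $(a,b')$ shares a coordinate with both $(a,b)$ and $(a',b')$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:null}}
\begin{proof}
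The premises give measurable $f$ and $h$ with $P(X \in E \given A,B,C) = f(A,C) = h(B,C)$ almost surely. Given $c$, call $a$ \emph{good} if $h(\cdot,c) = f(a,c)$ almost everywhere on $S_a$. By Fubini's theorem, for almost every $c$ almost every $a$ is good. Fix such a $c$.

For good $a$ and $b \in S_a$, put $g(b) := f(a,c)$. This is consistent, because two sections that meet do so in an open set, which has positive measure. If $b$ and $b'$ lie in a common section, then $\{a : b,b' \in S_a\}$ is open and non-empty, so it contains a good $a$. Hence $g$ is defined on all of $\proj_B(S)$ and is constant on every section. By Lemma~\ref{lem:sections}(ii) it is constant on each $V_i$. Since $f(a,c) = g(b)$ for almost every $(a,b) \in S$, the first claim follows. If there is one class, averaging over $(a,b)$ shows that the constant is $P(X \in E \given C=c)$.
\end{proof}

\end{document}
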